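# COMPRESSED SENSING OF STREAMING DATA WITHOUT KNOWING THE WINDOW LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single causal linear sampler, spending at most unit energy on each entry, can serve all window lengths at once. Fix $0<\varepsilon\le1$ and a sampling rate $\rho$ that is an integer or the reciprocal of one. Suppose a stream is $k$-sparse in every window of length $n$, and $m=\rho n\ge C\varepsilon^{-2}k\log(en/k)$. Then the stream can be recovered with delay $16n$, and the cumulative $\ell_2$ error never exceeds $O_\varepsilon((\log m)^{1/2+\varepsilon})$ times the cumulative noise. The sampler depends on neither $k$ nor $n$.

The exponent $1/2$ cannot be lowered. At fixed density $k/n$ in the standard basis and any rate at most $1/2$, no such sampler attains delay $O(n)$ and noise gain $O(\sqrt{\log n})$. Matching exponents, up to $\varepsilon$, are also obtained for longer delays. The sampler is found by the probabilistic method. The decoder searches over supports and is not claimed to run in polynomial time.

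## FIELD

**[0001]** This paper concerns the limits of causal linear sampling of an infinite sparse stream. It asks what must be paid, in rate, delay and noise sensitivity, when the window length is chosen after the samples have been taken.

## BACKGROUND

**[0002]** Freris, Öçal and Vetterli [1, 2] model a stream as $k$-sparse in each sliding window of length $n$. They sample it recursively and improve each entry's estimate by using several windows. Their sensing matrix is built for one value of $n$. When $n$ is known, disjoint Gaussian blocks already give delay $O(n)$ and constant noise gain from $O(k\log(en/k))$ samples per window [3].

**[0003]** The right $n$ is a property of the signal. Streams of the same density may have isolated spikes or very long bursts. A short window loses the bursts, and a long one delays the spikes. Running separate samplers for all dyadic lengths up to $N$ multiplies the rate by about $\log N$ and still excludes longer windows.

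**[0004]** Other work on streaming recovery treats fast solvers and error propagation for a prescribed window or frame [4, 5, 6]. Sequential compressed sensing [7] adapts to unknown sparsity, but for a fixed vector that every measurement can access. Tree codes [8, 9] protect a stream on all time scales, and explicit ones of constant rate are now available [10, 11]. They use finite alphabets, so amplification of analog noise does not arise. Narayanan and Weidner [12] proposed online restricted isometries as a route to decoding them.

**[0005]** The closest work is that of Schulman and Srivastava [13]. They construct causal linear analog codes for a finite transmission time, with time-weighted error bounds and decoding by linear programming. Logarithmic costs of causality already appear there, and the energy count in Theorem 2 below is in the same spirit. Their codes add redundancy to a dense signal. To our knowledge, no earlier compressive sampler has bounded energy, serves every window length with linear delay, and has a polylogarithmic noise gain independent of the running time.

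## SUMMARY OF THE RESULTS

**[0006]** A stream is a real sequence $x=(x_i)_{i\ge0}$, with no bound on its amplitude. The rate $\rho$ is a positive integer or the reciprocal of one. Sample $s\ge0$ is taken at time $t_s=\lfloor s/\rho\rfloor$. A *sampler* is a matrix $\Phi$ satisfying
$$
\Phi_{si}=0\ \text{ for } i>t_s,\qquad \sum_s\Phi_{si}^2\le1\ \text{ for every } i.
$$
The observations are $y=\Phi x+w$. The notation $\|\cdot\|_{\le t}$ denotes the $\ell_2$ norm of the entries, or samples, with times at most $t$.

**[0007]** Prescribe an orthonormal basis $\Psi_n$ of $\mathbb R^n$ for each $n$. Let $\Sigma(k,n)$ consist of the streams whose every window $(x_i,\dots,x_{i+n-1})$ is $k$-sparse in $\Psi_n$.

A decoder has *delay* $D$ if its output $\hat x_i$ depends only on samples taken by time $i+D$. Outputs are never revised. It has *noise gain* $\kappa$ on $\Sigma(k,n)$ if
$$
\|\hat x-x\|_{\le t}\le\kappa\|w\|_{\le t+D}
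\qquad\text{for all } x\in\Sigma(k,n),\ \text{all } w,\ \text{all } t\ge0. \tag{1}
$$
In particular, recovery without noise is exact. Under persistent noise, the long-run error power is at most $\kappa^2$ times the noise power, both measured per time step.

**[0008] Theorem 1 (One sampler for all windows).** *There is an absolute constant $c>0$ with the following property. Given $0<\varepsilon\le1$, the rate $\rho$ and the bases $\Psi_n$, there is one sampler $\Phi$ such that, whenever $1\le k\le n$ and*
$$
k\log(en/k)\le c\varepsilon^2m,\qquad m=\rho n, \tag{2}
$$
*and for every integer $\Lambda\ge16$, the class $\Sigma(k,n)$ has a decoder with delay $\Lambda n$ and noise gain*
$$
\kappa\le\frac{70}{\sqrt\varepsilon}\,(\log m)^{\varepsilon}\max\Big\{1,\frac{\log m}{\log\Lambda}\Big\}^{1/2}. \tag{3}
$$
*Let $\beta\in(0,1)$ solve $\beta\log(e/\beta)=c\varepsilon^2$. The same bound (1) holds if, in addition, at most $\beta m$ samples in any $n$ consecutive time steps are altered arbitrarily. Finally, $\|\Phi\|_{\ell_2\to\ell_2}\le3\varepsilon^{-1/2}(2+\rho^{-1/2})$.*

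**[0009] Theorem 2 (A Kraft inequality for noise gains).** *Let the bases be standard and let $\rho\le1/2$. Suppose one sampler admits decoders for the classes $\Sigma(k_j,n_j)$, $j=1,2,\dots$, with delays $D_j$ and gains $\kappa_j$. If $k_1\ge8$ and $k_{j+1}\ge2(k_j+D_j)$, then*
$$
\sum_j\kappa_j^{-2}\le8. \tag{4}
$$

**[0010] Corollary 3 (Delay against noise gain).** *Fix an integer $q\ge2$ and $0\le\gamma<1$. Consider $\Sigma(n/q,n)$ in the standard basis, as $n\to\infty$ through multiples of $q$.*

*(a) If $\rho\ge\log(eq)/(c\varepsilon^2q)$, one sampler, independent of $\gamma$, attains delay $n\lceil16\exp((\log n)^\gamma)\rceil$ and gain $O((\log n)^{(1-\gamma)/2+\varepsilon})$.*

*(b) If $\rho\le1/2$, no sampler attains delay $n\exp(O((\log n)^\gamma))$ and gain $O((\log n)^{(1-\gamma)/2})$.*

For each $\varepsilon$, both parts apply at a common rate once $q$ is large.

**[0011]** The sampler has one layer for each time scale. Layering by scale goes back to the tree codes of Evans, Klugerman and Schulman (see [9]). Here all layers are added into the same samples. This keeps the rate fixed, but the layers interfere, and two steps are needed to control the interference.

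First, a sum of many layers is shown to be a restricted isometry whose constant does not grow with the number of layers. The tool is Gaussian comparison [14], previously applied to variance profiles in [15] and to sums of independent blocks in [16].

Second, the decoder keeps improving its internal estimates of entries it has already output, doubling the number of layers used each time. The improved estimates cancel the long layers. This develops the idea in [1] of reusing several windows for each entry. Each improvement is a projected gradient step of the kind studied in [17].

## DETAILED DESCRIPTION

### Notation and definitions

**[0012]** Logarithms are natural unless a base is shown, and unmarked norms are Euclidean. The restriction of a stream, or of a sample sequence, to a time interval $I$ is written $v_I$. The time axis and the sampling grid are extended to negative times, where the input stream is zero.

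**[0013]** A set has *complexity at most $d$* if it is a nonempty union of at most $e^d$ linear subspaces, each of dimension at most $d$. Linear maps preserve this bound. Under Cartesian products and Minkowski sums, the bounds add.

**[0014]** Two known facts about Gaussian variables will be used.

*Singular values* [18, Theorem II.13]. Let $\Gamma$ be an $N\times p$ standard Gaussian matrix. Then $\|\Gamma\|\le\sqrt N+\sqrt p+t$ except with probability $e^{-t^2/2}$. For $N\ge p$, its least singular value is at least $\sqrt N-\sqrt p-t$ except with the same probability.

*Slepian–Gordon comparison* [14]. Let $X,Y$ be continuous centered Gaussian processes on a product of two compact sets. Suppose
$$
\mathbb E\,X(h,u)X(h',u')\ge\mathbb E\,Y(h,u)Y(h',u'),
$$
with equality whenever $h=h'$. Then, for every $\lambda$,
$$
\begin{aligned}
\Pr(\max_{h,u}X>\lambda)&\le\Pr(\max_{h,u}Y>\lambda),\\
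\Pr(\min_h\max_uX<\lambda)&\le\Pr(\min_h\max_uY<\lambda).
\end{aligned}\tag{5}
$$

### Sampling

**[0015]** Set
$$
\eta=\varepsilon/2,\qquad\zeta=\eta/330,\qquad\theta=4c\varepsilon^2,
$$
and fix the absolute constant $c$ by $45\sqrt\theta=\zeta/9$. No attempt is made to optimize it. Call $(k,n)$ *admissible* if (2) holds.

Let $n_*$ be the least positive integer with $\log(en_*)\le c\varepsilon^2\rho n_*$. Every admissible pair has $n\ge n_*$. Let $n_1$ be the least multiple of $\lceil1/\rho\rceil$ that is at least $n_*$. Since $n_*\ge1/\rho$, we have $n_1\le2n_*$. For $j\ge1$ put
$$
n_j=4^{j-1}n_1,\qquad m_j=\rho n_j,\qquad d_j=\theta m_j.
$$
As $\log(en)/n$ is decreasing,
$$
d_j\ge4\log(en_j),\qquad d_j\ge4^j. \tag{6}
$$

**[0016]** A *cell of level $j$* is an interval $I=[pn_j,(p+1)n_j)$ with $p\in\mathbb Z$. It contains $m_j$ samples. Its *target* is the cell $I^+=I+2n_j$.

Attach to $I$ an $m_j\times n_j$ matrix $G_I$ with independent $N(0,1/m_j)$ entries. At level $j$, draw these matrices independently for $16^j$ consecutive cells and repeat them periodically. Different levels are independent. Define
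$$
(L_jx)_{I^+}=G_Ix_I,\qquad\alpha_j=j^{-1/2-\eta},\qquad A=\sum_{j\ge1}\alpha_jL_j,\qquad\Phi=\frac{\sqrt\varepsilon}{2}A. \tag{7}
$$
Layer $j$ connects $x_i$ only to samples whose time $t$ satisfies
$$
n_j<t-i<3n_j. \tag{8}
$$
Thus $A$ is causal and each sample is a finite sum. Within one column, distinct layers occupy disjoint rows. Write
$$
A_{a,b}=\sum_{a\le j<b}\alpha_jL_j,\qquad\omega_{a,b}^2=\sum_{a\le j<b}\alpha_j^2 .
$$

**[0017]** For each level $J$, define a model $\mathcal M_J\subset\mathbb R^{n_J}$ as follows. For an admissible $(k,n)$ with $n\le n_J$, concatenate $\lceil n_J/n\rceil$ vectors that are $k$-sparse in $\Psi_n$, and keep the first $n_J$ entries. Let $\mathcal M_J$ contain all vectors obtained in this way from all such pairs.

By (2), each pair contributes complexity at most $d_J/2$. By (6), there are at most $n_J^2\le e^{d_J/2}$ pairs. Hence $\mathcal M_J$ has complexity at most $d_J$.

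Let $\mathcal O_J$ be the set of vectors in $\mathbb R^{m_J}$ with at most $2\beta m_J$ nonzero entries. The definition of $\beta$ shows that it too has complexity at most $d_J$.

**[0018]** The decoder at level $J$ treats the shorter layers and the altered samples together as a nuisance. For a level-$J$ cell $P$, let
$$
\mathcal N_P=\{(A_{1,J}x)_P:\ x_I\in\mathcal M_J\text{ for all level-}J\text{ cells }I\}+\mathcal O_J.
$$
By (8), only $P$ and the preceding cell contribute to the first set. So $\mathcal N_P$ has complexity at most $3d_J$.

Let $\mathcal Y_J$ consist of the finitely supported streams whose restriction to each level-$J$ cell lies in $\mathcal M_J-\mathcal M_J$. Let $\mathcal Z_J$ consist of the finitely supported sample sequences whose restriction to each such cell $P$ lies in $\mathcal N_P-\mathcal N_P$.

### Restricted isometry across many scales

**[0019] Lemma 4.** *Fix $1\le a<b\le2a$ and write $\omega=\omega_{a,b}$. Let $Q$ be the union of two consecutive level-$b$ cells, and let $Q'$ be $Q$ together with the next cell.*

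*Let $H$ be the set of unit streams supported on $Q$ whose restriction to each level-$a$ cell lies in a prescribed set of complexity at most $10d_a$. Let $U$ be a set of unit sample sequences on $Q'$ defined in the same way. With probability at least $1-e^{-20d_a}$:*

*(i) $\big|\|A_{a,b}h\|-\omega\big|\le\zeta\omega/9$ for all $h\in H$;*

*(ii) $|\langle u,A_{a,b}h\rangle|\le\zeta\omega/9$ for all $h\in H$ and $u\in U$;*

*(iii) $\|A_{a,b}h\|\le(2+\rho^{-1/2})\omega$ for every unit $h$ supported on $Q$.*

**[0020]** *Proof.* Let $I$ range over the cells in $Q$ of levels $a\le j<b$, and put $\sigma_I=\alpha_j/\sqrt{m_j}$. Their targets lie in $Q'$. The matrices $G_I$ are independent, because level $j$ contributes $2\cdot4^{b-j}\le16^j$ consecutive cells.

Take independent standard Gaussian scalars $\xi_I$ and vectors $g_I,g_I'$. Define
$$
\begin{aligned}
X(h,u)&=\langle u,A_{a,b}h\rangle+\sum_I\sigma_I\xi_I\|h_I\|\|u_{I^+}\|,\\
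Y(h,u)&=\sum_I\sigma_I\|h_I\|\langle g_I,u_{I^+}\rangle+\sum_I\sigma_I\|u_{I^+}\|\langle g_I',h_I\rangle.
\end{aligned}
$$
The covariance of $X$ minus that of $Y$ equals
$$
\sum_I\sigma_I^2\big(\|h_I\|\|h'_I\|-\langle h_I,h'_I\rangle\big)\big(\|u_{I^+}\|\|u'_{I^+}\|-\langle u_{I^+},u'_{I^+}\rangle\big).
$$
This is nonnegative and vanishes for $h=h'$, so (5) applies.

**[0021]** The next step is to regroup $Y$ by level-$a$ cells, so that the layers add in squares.

For a level-$a$ cell $P\subset Q'$, let $\Gamma_P$ have the columns $(g_I)_P$, indexed by those $I$ with $I^+\supset P$. Let $\phi_P(h)$ have the corresponding entries $\sigma_I\|h_I\|$.

For a level-$a$ cell $P\subset Q$, let $\Gamma'_P$ have the columns $(g'_I)_P$, indexed by those $I\supset P$. Let $\psi_P(u)$ have the corresponding entries $\sigma_I\|u_{I^+}\|$.

These are standard Gaussian matrices with at most $b-a\le d_a$ columns, and
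$$
Y=Y_1+Y_2,\qquad Y_1=\sum_P\langle\Gamma_P\phi_P(h),u_P\rangle,\qquad Y_2=\sum_P\langle\Gamma'_P\psi_P(u),h_P\rangle.
$$
A level-$j$ cell contains $m_j/m_a$ cells of level $a$. Therefore, for unit $h$ and $u$,
$$
\sum_P\|\phi_P(h)\|^2=\frac{\omega^2}{m_a},\qquad\sum_P\|\psi_P(u)\|^2\le\frac{\omega^2}{m_a}. \tag{9}
$$

**[0022]** Consider the following bounds:

- All singular values of each $\Gamma_P$ lie within $14\sqrt{d_a}$ of $\sqrt{m_a}$.
- Each $\Gamma'_P$ has norm at most $\sqrt{n_a}+14\sqrt{d_a}$.
- On the respective prescribed sets, $\|\Gamma_P^{\mathsf T}v\|$ and $\|\Gamma_P'^{\mathsf T}v\|$ are at most $14\sqrt{d_a}\|v\|$.
- Each $|\xi_I|$ is at most $14\sqrt{d_a}$.

Apply the singular value estimate with $t=\sqrt{80d_a}$. For the third item, restrict to each subspace and take a union bound. Each individual bound then fails with probability at most $2e^{-30d_a}$. There are at most $13\cdot4^a\le13d_a$ of them.

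When all of them hold, (9) and the Cauchy–Schwarz inequality give, for unit vectors,
$$
\begin{aligned}
\big|\max_{\|u\|=1}Y_1-\omega\big|&\le14\sqrt\theta\,\omega&&\text{for all }h,\\
|Y_1|&\le14\sqrt\theta\,\omega&&\text{for }u\in U\text{ and all }h,\\
|Y_2|&\le14\sqrt\theta\,\omega&&\text{for }h\in H\text{ and all }u,\\
|Y_2|&\le(\rho^{-1/2}+14\sqrt\theta)\,\omega&&\text{for all }h,u.
\end{aligned}
$$
The extra sum in $X$ has absolute value at most
$$
14\sqrt{d_a}\sum_{a\le j<b}\frac{\alpha_j}{\sqrt{m_j}}\le14\sqrt{4\theta/3}\;\omega\le17\sqrt\theta\,\omega.
$$
For (i), apply both parts of (5) on $H$ times the full unit sphere. For (ii), apply the first part on $H\times U$, using $U=-U$. For (iii), apply it on the product of the two full spheres. In each case the error terms total $45\sqrt\theta\,\omega=\zeta\omega/9$. The four applications fail with total probability at most $104d_ae^{-30d_a}\le e^{-20d_a}$. ∎

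**[0023] Proposition 5.** *The matrices $G_I$ can be chosen so that $\Phi$ is a sampler, satisfies the operator norm bound of Theorem 1, and has the following properties. For all $1\le J\le\ell\le a<b\le2a$, all $v,h\in\mathcal Y_J$ and all $\nu\in\mathcal Z_J$,*
$$
\big|\langle A_{a,b}v,A_{a,b}h\rangle-\omega_{a,b}^2\langle v,h\rangle\big|\le\zeta\,\omega_{a,b}^2\|v\|\|h\|, \tag{10}
$$
$$
|\langle u,A_{a,b}h\rangle|\le\zeta\,\omega_{a,b}\|u\|\|h\|\qquad\text{for }u=A_{J,\ell}v+\nu. \tag{11}
$$

The right side of (11) contains the norm of $u$ itself. Consequently, no conditioning of the layers below $J$ is needed.

**[0024]** *Proof.* Fix $J,\ell,a,b$ and $Q$, and condition on the layers below $a$. In Lemma 4, prescribe on each level-$a$ input cell the restrictions of $\mathcal Y_J+\mathcal Y_J$. These have complexity at most $4d_a$.

On each output cell, prescribe the restrictions of all vectors $A_{J,\ell}v+\nu$. The first summand depends on two level-$a$ cells of $v$ and contributes complexity at most $4d_a$. The second contributes at most $6d_a$. These sets depend only on the conditioned layers, so the lemma applies.

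By periodicity, at most $16^b$ positions of $Q$ need to be considered. By (6), the probability that any application fails is at most
$$
\sum_{a\ge1}a^3\,16^{2a}e^{-20d_a}<\tfrac14 .
$$
A column of a level-$j$ matrix has squared norm above $2$ with probability at most $e^{-m_j/8}$. Moreover,
$$
\sum_j16^jn_je^{-m_j/8}\le\sum_je^{2d_j-m_j/8}<\tfrac14 .
$$
Fix a realization in which none of these events occurs.

The columns of $A$ then have squared norm at most $2\sum_j\alpha_j^2\le2/\eta=4/\varepsilon$. Hence $\Phi$ is a sampler.

**[0025]** For $v,h$ supported on a common $Q$, Lemma 4(i) and polarization give (10) with $\zeta/3$ in place of $\zeta$. In general, split $v=\sum_pv_p$ and $h=\sum_ph_p$ over the level-$b$ cells. The output of cell $p$ under $A_{a,b}$ lies in cells $p$ and $p+1$. Only pairs with $|p-p'|\le1$ contribute, and
$$
\sum_{|p-p'|\le1}\|v_p\|\|h_{p'}\|\le3\|v\|\|h\|.
$$
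This proves (10). The same splitting, Lemma 4(ii) and Cauchy–Schwarz prove (11).

Part (iii) similarly gives $\|A_{a,b}\|\le\sqrt2(2+\rho^{-1/2})\omega_{a,b}$. Since $1-2^{-\eta}\ge\eta/2$,
$$
\sum_{s\ge0}\omega_{2^s,2^{s+1}}\le\sum_{s\ge0}2^{-\eta s}\le2/\eta.
$$
The bound on $\|\Phi\|$ follows. ∎

### Recursive estimation

**[0026]** Fix an admissible $(k,n)$, and let $J$ be least with $n_J\ge n$. Then $n_J\le4n$. Also $4^J\le d_J\le4\theta m\le m$, so
$$
J\le\log_4m. \tag{12}
$$
After rescaling, the data have the form $y=Ax+w+o$, where $o$ represents the altered samples. The factor $2/\sqrt\varepsilon$ in the noise is restored in [0034].

A level-$J$ cell is covered by $\lceil n_J/n\rceil\le2n_J/n$ windows. On each such cell, therefore, $x$ lies in $\mathcal M_J$ and $o$ lies in $\mathcal O_J$.

Put $R=\lfloor\log_2J\rfloor$. For $r\ge0$, define $\ell_r=J+2^r$ and
$$
S_r=A_{J,\ell_r},\quad s_r=\omega_{J,\ell_r},\qquad U_r=A_{\ell_r,\ell_{r+1}},\quad\mu_r=\omega_{\ell_r,\ell_{r+1}}.
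$$
Proposition 5 applies to $S_r$ for $r\le R$, and to every $U_r$.

**[0027] Algorithm 1.** The decoder maintains estimates $\hat x^{(0)},\dots,\hat x^{(R)}$, all zero at negative times. By convention $\hat x^{(p)}=\hat x^{(R)}$ for $p>R$. Below, $I$ and $P$ are level-$J$ cells.

1. *Cancellation.* Stage $r$ uses the data
$$z^{(r)}=y-\sum_{p\ge r}U_p\hat x^{(p)}.$$

2. *First estimate.* Minimize $\|z^{(0)}_{I^+}-\alpha_JG_Iv-\nu\|$ over $v\in\mathcal M_J$ and $\nu\in\mathcal N_{I^+}$. Call a minimizing pair $(\hat x^{(0)}_I,\hat\nu^{(0)}_{I^+})$.

3. *Nuisance fit, for $1\le r\le R$.* Let $\hat\nu^{(r)}_P$ be a point of $\mathcal N_P$ nearest to $(z^{(r)}-S_r\hat x^{(r-1)})_P$.

4. *Refinement, for $1\le r\le R$.* Let $\hat x^{(r)}_I$ be a point of $\mathcal M_J$ nearest to $\tilde x^{(r)}_I$, where
$$\tilde x^{(r)}=\hat x^{(r-1)}+s_r^{-2}S_r^{\mathsf T}\big(z^{(r)}-S_r\hat x^{(r-1)}-\hat\nu^{(r)}\big).$$

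All minima exist, since they are least squares problems over finitely many subspaces. Ties are broken by a fixed rule. The stages refer to one another, so it must be checked that they can be evaluated in time order.

**[0028] Lemma 6.** *Give $\hat x^{(r)}_I$, for $0\le r\le R$, the deadline $\min I+n_{\ell_r}$. It depends only on samples taken before its deadline and on estimates with strictly earlier deadlines. Hence Algorithm 1 is well defined, and stage $r$ has delay at most $n_{\ell_r}$.*

*Proof.* The estimate reads the targets of the cells that contain $I$ at levels $J,\dots,\ell_r-1$. These targets are unions of level-$J$ cells. Every time $t$ in them satisfies
$$
t<\min I+\tfrac34n_{\ell_r}.
$$
By (8), the term $U_p\hat x^{(p)}$ at time $t$ involves only entries $i<t-n_{\ell_p}$. Their deadlines are below $t$. This also holds for $p>R$, since then $n_{\ell_R}\le n_{\ell_p}$.

The term $S_r\hat x^{(r-1)}$ at time $t$ involves only entries $i<t$. Their deadlines are below $t+n_{\ell_{r-1}}\le t+n_{\ell_r}/4$. Finally, $\hat x^{(r-1)}_I$ has an earlier deadline than $\hat x_I^{(r)}$.

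Only finitely many estimates at nonnegative times precede any deadline, so induction applies. ∎

### Estimation error

**[0029]** Fix a time $\tau$. Let $h^{(r)}$ equal $x-\hat x^{(r)}$ on the cells whose stage-$r$ deadline is at most $\tau$, and zero elsewhere. Then $h^{(r)}\in\mathcal Y_J$. Put $h^{(p)}=h^{(R)}$ for $p>R$. By Lemma 6, the noise after time $\tau$ may be replaced by zero. Define
$$
W=\|w\|_{\le\tau},\qquad E_r=s_r\|h^{(r)}\|,\qquad F_r=\sum_{p\ge r}\mu_p\|h^{(p)}\|,\qquad E_{-1}=0.
$$

The weights $\alpha_j$ decrease, so $\mu_r\le s_r$ and $s_r\le\sqrt2\,s_{r-1}$. Also
$$
\mu_p\le2^{-\eta p}\quad(p\ge0),\qquad s_r^2\ge2^r(2J)^{-1-2\eta}\quad(r\le R). \tag{13}
$$
Since $2J<2^{R+2}$, this gives $s_R\ge2^{-\eta R}/4$ and $\sum_{p\ge R}\mu_p\le8s_R/\eta$. Therefore
$$
F_r\le\sum_{r\le p<R}E_p+\frac8\eta E_R\qquad(0\le r\le R). \tag{14}
$$

**[0030] Lemma 7.** *For $0\le r\le R$,*
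$$
E_r\le5W+15\zeta\,(E_{r-1}+F_r). \tag{15}
$$

*Proof.* Let $\Omega_r$ be the union of the cells read by the stage-$r$ estimates with deadline at most $\tau$. Then $S_rh^{(r)}$ is supported on $\Omega_r$. Put
$$
f=w+\sum_{p\ge r}U_ph^{(p)},\qquad\nu=(A_{1,J}x+o-\hat\nu^{(r)})\,\mathbf 1_{\Omega_r}\in\mathcal Z_J.
$$
By Lemma 6, every estimate used on $\Omega_r$ has deadline at most $\tau$. Hence, on $\Omega_r$,
$$
z^{(r)}=A_{1,J}x+o+S_rx+f,
$$
and for $r\ge1$ also $S_r(x-\hat x^{(r-1)})=S_rh^{(r-1)}$.

From (10), and from (11) with $\ell=\ell_r$,
$$
\|f\|\le W+2F_r,\qquad|\langle u,f\rangle|\le\|u\|(W+\zeta F_r)\quad\text{for }u\in S_r\mathcal Y_J+\mathcal Z_J. \tag{16}
$$

**[0031]** Suppose first that $r=0$, and let $u=S_0h^{(0)}+\nu$. The true signal and nuisance are feasible in step 2, so $\|(u+f)_{\Omega_0}\|\le\|f_{\Omega_0}\|$. Expanding and using (16) gives
$$
\|u\|\le2(W+\zeta F_0).
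$$
On the other hand, (10) and (11) with $\ell=a=J$ give
$$
\|u\|^2\ge(1-\zeta)E_0^2+\|\nu\|^2-2\zeta\|\nu\|E_0\ge(1-\zeta-\zeta^2)E_0^2\ge E_0^2/4.
$$
This proves (15) for $r=0$.

**[0032]** Now let $r\ge1$, and abbreviate $v=h^{(r)}$ and $h=h^{(r-1)}$. The nearest point rule in step 3 gives
$$
\|\nu\|\le2\|S_rh+f\|\le2\big(2\sqrt2E_{r-1}+W+2F_r\big). \tag{17}
$$
The nearest point rule in step 4 gives $\|v\|^2\le-2\langle v,\tilde x^{(r)}-x\rangle$. Furthermore,
$$
s_r^2\langle v,\tilde x^{(r)}-x\rangle=\big(\langle S_rv,S_rh\rangle-s_r^2\langle v,h\rangle\big)+\langle S_rv,\nu\rangle+\langle S_rv,f\rangle.
$$
Bound the three terms by (10), (11) and (16), respectively, and use $\|S_rv\|\le2E_r$. The result is
$$
E_r\le2\sqrt2\,\zeta E_{r-1}+2\zeta\|\nu\|+4(W+\zeta F_r).
$$
Substituting (17) yields
$$
E_r\le(4+4\zeta)W+10\sqrt2\,\zeta E_{r-1}+12\zeta F_r,
$$
which implies (15). ∎

**[0033]** *Proof of Theorem 1.* Let
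$$
M=\max_{0\le r\le R}2^{-\eta(R-r)}E_r.
$$
This is finite because the truncated errors have finite support. By (14),
$$
E_{r-1}+F_r\le2^{\eta(R-r)}M\Big(2+\frac2\eta+\frac8\eta\Big)\le\frac{11}\eta\,2^{\eta(R-r)}M.
$$
Lemma 7 now gives $M\le5W+(165\zeta/\eta)M=5W+M/2$. Thus $E_r\le10J^\eta W$, and (13) yields
$$
\|h^{(r)}\|\le20\,J^{2\eta}\,(J/2^r)^{1/2}\,W. \tag{18}
$$
The coefficient does not depend on $\tau$.

**[0034]** Given $\Lambda\ge16$, choose the largest $r\le R$ with $4^{2^r+1}\le\Lambda$, and output $\hat x^{(r)}$. Its delay is at most $n_{\ell_r}=4^{2^r}n_J\le\Lambda n$.

If $r=R$, then $J/2^r<2$. Otherwise $3\cdot2^r\ge2^{r+1}+1>\log_4\Lambda$, and (12) gives $J/2^r\le3\log m/\log\Lambda$.

Take $\tau=t+n_{\ell_r}$ in (18), so that $h^{(r)}$ includes all errors up to time $t$. Restoring the factor $2/\sqrt\varepsilon$ and using $40\sqrt3<70$ proves (1) with the gain (3). The operator norm bound was proved in Proposition 5. ∎

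### The lower bound

**[0035]** *Proof of Theorem 2.* Fix $j$ and drop the subscript. Every stream $h$ supported on an interval $K=[a,a+k)$ belongs to $\Sigma(k,n)$. The pairs $(x,w)=(0,0)$ and $(h,-\Phi h)$ produce the same observations, and the decoder must output zero on the first. Hence
$$
\|h\|\le\kappa\|\Phi h\|_{\le a+k-1+D}. \tag{19}
$$

At most $3k/4+1$ samples are taken during $[a,a+3k/2)$. The streams supported on $K$ that are annihilated by these samples form a subspace $V$ of dimension at least $k/4-1\ge k/8$. For $h\in V$, only samples at times $t_s\ge a+3k/2$ contribute to (19). Squaring (19) and summing over an orthonormal basis of $V$ gives
$$
\sum_{i\in K}\ \sum_{s:\ k/2<t_s-i<k+D}\Phi_{si}^2\ \ge\ \frac{k}{8\kappa^2}. \tag{20}
$$

Take finitely many indices $j$, and let $N$ be a common multiple of their $k_j$. For each $j$, tile $[0,N)$ by intervals of length $k_j$ and sum (20). The lag ranges $(k_j/2,k_j+D_j)$ are disjoint, so no entry of $\Phi$ is counted twice. The first $N$ columns have total energy at most $N$. Therefore $\sum_jN/(8\kappa_j^2)\le N$. ∎

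**[0036]** *Proof of Corollary 3.* Part (a) is Theorem 1 with $\Lambda=\lceil16\exp((\log n)^\gamma)\rceil$.

For (b), suppose such a sampler exists, with delay $D(n)$. Start from a large $k_1$ and put $k_{j+1}=2(k_j+D(qk_j))$. The numbers $\lambda_j=\log(qk_j)$ tend to infinity and satisfy $\lambda_{j+1}-\lambda_j=O(\lambda_j^\gamma)$. For some constants $c',c''>0$,
$$
\sum_j\kappa_j^{-2}\ge c'\sum_j\lambda_j^{\gamma-1}\ge c''\sum_j\frac{\lambda_{j+1}-\lambda_j}{\lambda_j}\ge c''\sum_j\log\frac{\lambda_{j+1}}{\lambda_j}=\infty.
$$
This contradicts (4). ∎

### Extensions

**[0037]** *Gaussian noise.* The obstruction does not require adversarial noise. Let the noise be white Gaussian with variance $\sigma^2>0$. Suppose only that, for every $K$ and every stream supported on $K$, the expected squared error on $K$ is at most $k\kappa^2\sigma^2$. The decoder may even be told $K$.

Let $B$ be the submatrix of $\Phi$ that appears in (19). The minimax risk in a Gaussian linear model with unrestricted coefficients is the least squares risk. So $B$ is injective and $\operatorname{tr}(B^{\mathsf T}B)^{-1}\le k\kappa^2$. For an orthonormal basis $(v_i)$ of $V$, Cauchy–Schwarz gives
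$$
\sum_i\|Bv_i\|^2\ge\frac{(\dim V)^2}{\operatorname{tr}(B^{\mathsf T}B)^{-1}}\ge\frac{k}{64\kappa^2}.
$$
Thus Theorem 2 holds in this setting with $64$ in place of $8$.

**[0038]** *Streams that are not exactly sparse.* Let $x$ be any stream and let $x'\in\Sigma(k,n)$. Treat $\Phi(x-x')$ as additional noise. By causality, the decoder of Theorem 1 satisfies
$$
\|\hat x-x\|_{\le t}\le\kappa\|w\|_{\le t+D}+(1+\kappa\|\Phi\|)\,\|x-x'\|_{\le t+D}.
$$

**[0039]** *Analog codes.* For an integer rate $\rho\ge1/(c\varepsilon^2)$, the pair $(n,n)$ is admissible for every $n$. Theorem 1 then gives a causal linear code for arbitrary real streams, with constant redundancy and bounded power gain. For every $n$, it corrects a fraction $\beta$ of gross errors per window of length $n$, with delay $16n$ and noise gain $O_\varepsilon((\log(\rho n))^{1/2+\varepsilon})$.

### Computational complexity and scope

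**[0040]** Algorithm 1 has $O(\log\log m)$ stages. Each stage examines $\exp(O(\varepsilon^2m))$ subspaces per cell. The sampler is dense and has unbounded memory. The results therefore describe what is achievable, and they do not supply a fast implementation.

**[0041]** Three questions remain open. The first is whether (3) can be attained by a polynomial-time decoder. The second is whether the excess $\varepsilon$ in the exponent can be removed at a fixed rate and density. The third is whether a bound like (1) holds for the worst individual window as well as cumulatively.
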